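\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\Cc}{{\cal C}}
\newcommand{\Ac}{{\cal A}}
\newcommand{\Bc}{{\cal B}}
\newcommand{\Gc}{{\cal G}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\P{{\mathrm P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Matching Pursuit on Sphere Coverings at High Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a dictionary approximates every signal by one atom with relative error
$\la$, then $k$ steps of matching pursuit give relative error at most $\la^k$.
We ask whether a covering dictionary of nearly minimal size $M$ can be arranged
to do better, in a fixed dimension $n\ge3$ and as $\la\to0$. In the worst case
the exponent cannot be improved. Every such dictionary has a signal whose error
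is exactly $t^k$ for all $k$, where $t=\la^{1+o(1)}$. For typical signals there
is a threshold. When the covering density is at most logarithmic, the error of
most signals is $\la^{k+o(1)}$ for the first
$(\frac{n-1}{2}-o(1))\ln\ln M$ steps, whatever the dictionary. Yet there are
coverings of that density on which the error of most signals is exactly zero
after $(\frac{n+2}{2}+o(1))\ln\ln M$ steps.
\end{abstract}

\section{Introduction and Main Results}
A dictionary with an atom close to every direction can be used over and over.
One subtracts from the signal its best approximation by a single atom, and then
treats the remainder as a new signal. If one step always leaves at most a
fraction $D$ of the energy, then $k$ steps leave at most $D^k$. Jeong and
Kim~\cite{JK} applied this method, which is matching pursuit~\cite{MZ}, to
Wyner's sphere coverings~\cite{Wyner}. They showed that it is asymptotically
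optimal when the dimension grows, the dictionary is exponentially large, and $k$
stays bounded.

The estimate $D^k$ regards each remainder as arbitrary. But the remainder is
orthogonal to the atom just used, and a well designed covering might exploit
this. In the plane the gain is complete. If the dictionary is invariant under
rotation by a right angle, then the first remainder is parallel to an atom and
the second is zero. This leads to two questions in higher dimensions.
\begin{enumerate}
\item Is there an economical covering on which the method does substantially
better than $D^k$ for all signals?
\item Is there one on which it does so for most signals, and how many steps
does that take?
\end{enumerate}
We answer both at high resolution, that is, with the dimension fixed and the
dictionary size tending to infinity.

To be precise, fix $n\ge3$ and let $\Cc$ be a set of $M$ unit vectors
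({\em atoms}) in $\Real^n$. Given a signal $y$, matching pursuit sets $z_0=y$ and
\[
z_j=z_{j-1}-\ip{z_{j-1}}{\phi_j}\phi_j,
\]
where $\phi_j\in\Cc$ maximizes $|\ip{z_{j-1}}{\phi}|$. Ties are broken by any
measurable rule. We call $\Cc$ a {\em $(\la,K)$-covering} if
\[
\|z_1\|\le\la\|y\|\ \text{ for all } y
\qquad\text{and}\qquad M\le K\la^{-(n-1)}.
\]
The smallest dictionaries with the first property have size of order
$\la^{-(n-1)}$, so $K$ bounds the density of the covering up to a constant
factor. The bound of~\cite{JK}, with $D=\la^2$, reads
\begin{equation}\label{eq:JK}
\|z_k\|\le\la^k\|y\|.
\end{equation}
Throughout, $c$, $C$, and the constants in $O(\cdot)$ depend only on $n$.

Our first result concerns the worst case.

\begin{theorem}\label{thm:worst}
For each $n\ge3$ there is a constant $K_0$ such that the following holds whenever
$K_0\le K\le\la^{-1/(22n)}$. For every $(\la,K)$-covering there are a unit vector
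$y$ and a number $t\ge\la/K^{11}$ such that
\[
\|z_k\|=t^k\qquad\text{for all }k\ge0.
\]
\end{theorem}
\medskip

Thus, for coverings of bounded density, the rate $\la$ in \eqref{eq:JK} can be
improved by at most a constant factor. More generally, if a sequence of
dictionaries has the optimal exponent for $k=1$, so that $K=\la^{-o(1)}$, then the
worst-case squared error of matching pursuit is
\[
M^{-(2+o(1))k/(n-1)},\qquad\text{uniformly in }k.
\]

The lower bound used in~\cite{JK} does not give this. That bound, due to
Fletcher {\it et al.}~\cite{FRGR} (see also~\cite{AT,MM}), applies to the best
$k$-term representation. It has order $M^{-2k/(n-k)}$ for $k<n$ and is void for
$k\ge n$. Its order is attained by the block dictionaries of Mulayoff and
Michaeli~\cite{MM} when $n/k\ge3$ is an integer, and these can be added to a
covering at the cost of doubling its size. Theorem~\ref{thm:worst} therefore
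describes a limitation of the successive method itself.

The slow signal in Theorem~\ref{thm:worst} is special, so we next let $y$ be
uniformly distributed in the unit ball. Write $K=\la^{-\e}$ and assume that
\begin{equation}\label{eq:regime}
\la\to0,\qquad \e\to0,\qquad K\ge\ln(1/\la).
\end{equation}
Coverings of smaller density are included, since $K$ is only an upper bound.

\begin{theorem}\label{thm:typical}
Fix $n\ge3$ and assume \eqref{eq:regime}. For every sequence of
$(\la,K)$-coverings, with probability tending to one,
\[
\|z_k\|=\la^{k+o(1)}\|y\|\qquad\text{for all }k\le\frac{n-1}{2}\ln\frac1\e,
\]
where the $o(1)$ term is uniform in $k$.
\end{theorem}
\medskip

The restriction on $k$ is necessary, and its constant is sharp up to a factor
that tends to one as $n$ grows.

\begin{theorem}\label{thm:stop}
Fix $n\ge3$ and assume \eqref{eq:regime}. There is a sequence of
$(\la,K)$-coverings for which, with probability tending to one,
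\[
z_k=0\qquad\text{for some }k\le\frac{n+2}{2}\ln\frac1\e .
\]
\end{theorem}
\medskip

For $K=\ln(1/\la)$ we have $\ln(1/\e)=(1+o(1))\ln\ln M$. In this case
\eqref{eq:JK} describes most signals for roughly $(n/2)\ln\ln M$ steps, after
which it can fail completely. All three theorems apply to the dictionaries of
Theorem~\ref{thm:stop}. On them, most signals follow \eqref{eq:JK} for a growing
number of steps and are then represented exactly, while some signal decays at the
rate $\la^{1+o(1)}$ forever. We do not treat the limit $n\to\infty$ with $\la$
fixed.

Upper bounds of the form \eqref{eq:JK} go back to~\cite{MZ}. Their relation to
coverings is also studied by Temlyakov~\cite{Tem}, and Borodin and
Kopeck\'a~\cite{BK} give a dichotomy for general dictionaries. Davis, Mallat, and
Avellaneda~\cite{DMA} viewed the normalized remainder as a dynamical system, as
we do, and Goyal, Vetterli, and Thao~\cite{GVT} discussed the role of orthogonal
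atoms in finite termination. For uniformly distributed signals and dictionaries,
Shoa and Shirani~\cite{SS} derived approximate formulas for the distortion.
Venkataramanan, Sarkar, and Tatikonda~\cite{VST} analyzed a related encoder that
uses an independent random codebook at each step. The sharp lower bound of
Klusowski and Siegel~\cite{KS} is obtained by constructing an unfavorable
dictionary in a Hilbert space. In contrast, Theorems~\ref{thm:worst}
and~\ref{thm:typical} hold for every economical covering, including those
designed to help the algorithm.

The proofs borrow three ideas from geometry and harmonic analysis. The first is
the comparison of incidence counts at two scales, which originates with
Roth~\cite{Roth} and is now called the high--low method~\cite{GSW,CPZ}. The second
is Busemann's intersection inequality~\cite{Bus,Petty}, whose exponents produce the
constant in Theorem~\ref{thm:typical}. The third is the use of thin boxes that
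nearly extremize inequalities of this kind~\cite{Christ}. The dictionary in
Theorem~\ref{thm:stop} steers the remainder through a sequence of such boxes.

Section II estimates the number of atoms that are nearly orthogonal to a given
direction. Theorems~\ref{thm:worst} and~\ref{thm:typical} are deduced in Sections
III and IV. Section V, which can be read independently, proves
Theorem~\ref{thm:stop}.

\section{Nearly Orthogonal Atoms}
Let $S$ be the unit sphere and $\sigma$ its uniform probability measure. For
$\phi\in S$, let $\sigma_\phi$ be the uniform probability measure on
$S\cap\phi^\perp$. We assume from now on that $\la$ is sufficiently small.

Partition $S$ into the Voronoi regions of a maximal $\la/2$-separated set, and
call these regions {\em cells}. Each cell has diameter at most $\la$ and measure of
order $\la^{n-1}$, and a ball of radius $O(\la)$ meets $O(1)$ cells. A measure $\mu$
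on $S$ is {\em $\Theta$-spread} if every cell has mass at most $\Theta\la^{n-1}$.
For $w>0$ and $x\in\Real^n$, define
\[
p_w(t)=\frac{w}{\pi(w^2+t^2)},\qquad F_w(x)=\int p_w(\ip{\phi}{x})\,d\mu(\phi).
\]
This is a smoothed count of the mass near $x^\perp$. In particular,
\begin{equation}\label{eq:band}
\mu\{\phi:|\ip{\phi}{x}|\le w\}\le2\pi wF_w(x).
\end{equation}
For $\|x\|\le2$, the value $F_w(x)$ changes by at most a constant factor if $x$ is
moved by $O(w)$, if the mass of $\mu$ is moved by distances $O(w)$, or if $x$ or $w$
is multiplied by a number in $[1,2]$. We refer to this as {\em stability}. Note also
that $\int p_\la(\ip{\phi}{x})\,d\sigma(\phi)$ is the same for all $x\in S$ and lies
between two positive constants.

We use the following known inequality, stated for the star body with radial
function $f^{1/(n-1)}$.

\begin{lemma}[Intersection inequality~\cite{Bus,Petty}]\label{lem:bus}
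For continuous $f\ge0$ on $S$, let $Rf(x)=\int f\,d\sigma_x$. Then
$\|Rf\|_{L^n(\sigma)}\le\|f\|_{L^{n/(n-1)}(\sigma)}$.
\end{lemma}

It controls our count at the scale of the cells.

\begin{lemma}\label{lem:coarse}
If $\mu$ is $\Theta$-spread, then $F_\la\le C\Theta$ on $S$, and
\[
\int F_\la^n\,d\sigma\le C\,\Theta\,\mu(S)^{n-1}.
\]
\end{lemma}

\begin{IEEEproof}
Spread the mass of each cell uniformly over that cell. By stability, we may
replace $\mu$ by the resulting measure $f\,d\sigma$. Since $f\le C\Theta$, the first
claim follows.

Let $B_rf(x)=(2r)^{-1}\int_{|\ip{\phi}{x}|\le r}f\,d\sigma$, and let $A_r$ denote
averaging over caps of Euclidean radius $r$. If $|\ip{\phi}{x}|\le r\le1$, then the cap
of radius $4r$ around $\phi$ has $\sigma_x$-measure at least $cr^{n-2}$. Hence
$B_rf\le CRA_{4r}f$, and Lemma~\ref{lem:bus} gives
$\|B_rf\|_n\le C\|f\|_{n/(n-1)}$. For $r>1$ this bound is trivial. The density
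$p_\la$ is a mixture of uniform densities on intervals $[-r,r]$, so $F_\la$ obeys
the same bound. Finally, $\|f\|_{n/(n-1)}^n\le\|f\|_\infty\|f\|_1^{n-1}$.
\end{IEEEproof}

The next lemma says that the count is essentially unchanged at much finer
scales, wherever the mass sits inside the cells. This is the step that fails in
the plane. Put
\[
w_0=\la^{1+1/(2n)},\qquad \tau=\la^{1/8}.
\]

\begin{lemma}\label{lem:fine}
Let $\mu$ be $\Theta$-spread. There is a set of {\em exceptional} cells, of total
measure at most $\Theta^2\la^{1/5}$, such that for every $x\in S$ outside them and
every $w\in[w_0,\la]$,
\[
F_w(x)\le C(F_\la(x)+\tau),\qquad F_\la(x)\le C(F_w(x)+\tau).
\]
\end{lemma}

\begin{IEEEproof}
Fix $w\in[w_0,\la]$ and let $g=p_w-p_\la$. Its Fourier transform is
$\hat g(\xi)=e^{-w|\xi|}-e^{-\la|\xi|}$, so $|\hat g(\xi)|\le\la|\xi|$. Let $X$ be a
standard Gaussian vector in $\Real^n$. For $\phi,\phi'\in S$, put
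$s=(1-\ip{\phi}{\phi'}^2)^{1/2}$. By Fourier inversion,
\[
E\bigl[g(\ip{\phi}{X})g(\ip{\phi'}{X})\bigr]
=\frac1{4\pi^2}\iint\hat g(\xi)\hat g(\xi')
e^{-\|\xi\phi+\xi'\phi'\|^2/2}\,d\xi\,d\xi'.
\]
The substitution $\zeta=\xi\phi+\xi'\phi'$ has Jacobian $s$, and
$|\xi|,|\xi'|\le\|\zeta\|/s$. The expectation is therefore $O(\la^2/s^3)$. It is also
$O(1/w)$, by the Cauchy--Schwarz inequality and $\int g^2=O(1/w)$.

For fixed $\phi$ and $\la\le t\le1$, we have
$\mu\{\phi':s\le t\}\le C\Theta t^{n-1}\le C\Theta t^2$, because $n\ge3$. Use the
second estimate where $s\le\la$ and the first on dyadic ranges of $s>\la$. Since
$\mu(S)\le C\Theta$, this yields
\begin{equation}\label{eq:L2}
E\bigl(F_w(X)-F_\la(X)\bigr)^2\le C\Theta^2(\la^2/w+\la)\le C\Theta^2\la^2/w_0.
\end{equation}

Suppose that one of the two claimed inequalities fails at $x$, with a sufficiently
large constant. By stability, $|F_w-F_\la|\ge\tau$ throughout the set
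\[
\{tx':\ 1\le t\le2,\ x'\in S,\ \|x'-x\|\le w\},
\]
which has Gaussian measure at least $cw_0^{n-1}$. Choose one such set for each cell
containing a failure. These sets have bounded overlap, so by \eqref{eq:L2} the
cells have total measure at most
\[
C\la^{n-1}\cdot\frac{\Theta^2\la^2}{w_0\,\tau^2\,w_0^{n-1}}=C\Theta^2\la^{1/4}.
\]
Take the union over the $O(\ln(1/\la))$ values $w=2^{-i}\la\ge w_0$. Stability
covers the other values of $w$.
\end{IEEEproof}

\section{Lower Bound on the Worst-Case Distortion}
We prove Theorem~\ref{thm:worst} by trapping the remainder in the plane spanned by
two nearly orthogonal atoms. Here and in Section IV we replace $\Cc$ by
$\Cc\cup-\Cc$, which leaves the remainders unchanged and at most doubles $M$. Put
\[
r=\la/K^3,\qquad v=\la/K^4,\qquad w=\la/K^{11}.
\]
All three lie in $[w_0,\la]$. Join two atoms when their distance is at most $2r$,
and call the connected components of this graph {\em clusters}.

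\emph{Step 1: Small clusters.}
Call a cell {\em quiet} if at most $K^2$ atoms lie within distance $4\la$ of it.
Since $M\le2K\la^{1-n}$, the other cells have total measure $O(1/K)$. For each quiet
cell, use the covering property to choose an atom within distance $2\la$ of it. Let
$\Ac$ be the set of chosen atoms, and let $\Bc$ be the union of their clusters.

A connected set of $\lfloor K^2\rfloor+1$ atoms has diameter at most $2rK^2\le\la$, so
it cannot contain an atom of $\Ac$. Hence every cluster in $\Bc$ has at most $K^2$
atoms and diameter at most $\la$. A cell that meets $\Bc$ lies within distance $4\la$
of a quiet cell, and so it contains at most $K^2$ atoms.

Let $\mu^\Ac$ and $\mu^\Bc$ put mass $\la^{n-1}$ on each atom of $\Ac$ and $\Bc$,
respectively. They are $O(1)$-spread and $K^2$-spread. Denote their smoothed counts
by $F^\Ac$ and $F^\Bc$.

\emph{Step 2: A suitable pair of clusters.}
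By stability, $F^\Ac_\la(x)$ is at least a constant times the integral of
$p_\la(\ip{\phi}{x})$ over the quiet cells. The integral over the other cells has mean
$O(1/K)$ with respect to $x$. By Markov's inequality, $F_\la^\Ac\ge c$ outside a set
of measure $O(1/K)$. Also, the points within distance $4\la$ of an exceptional cell of
$\mu^\Ac$ or $\mu^\Bc$ have measure $O(K^4\la^{1/5})=O(1/K)$.

If $K_0$ is large, some point of a quiet cell avoids both of these sets. Let
$\psi_0\in\Ac$ be the atom chosen for that cell. Its cluster meets no exceptional
cell, and Lemmas~\ref{lem:coarse} and~\ref{lem:fine} give
$F_v^\Ac(\psi_0)\ge c$ and $F_r^\Ac(\psi_0)\le C$. Now
\[
p_v(t)\le v^{-1}1_{\{|t|\le r\}}+(2/K)\,p_r(t).
\]
Integrating against $\mu^\Ac$, we find at least $cv\la^{1-n}=cK^{-4}\la^{2-n}$ atoms
$\phi_0\in\Ac$ with $|\ip{\phi_0}{\psi_0}|\le r$.

On the other hand, each $\psi$ in the cluster of $\psi_0$ satisfies
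$F^\Bc_w(\psi)\le CK^2$. By \eqref{eq:band}, at most $CK^2w\la^{1-n}$ atoms
$\phi\in\Bc$ have $|\ip{\phi}{\psi}|\le w$. There are at most $K^2$ choices of $\psi$,
and each $\phi$ belongs to a cluster of size at most $K^2$. The clusters of all these
atoms $\phi$ thus contain at most
\[
CK^6w\la^{1-n}=CK^{-5}\la^{2-n}
\]
atoms. For large $K_0$, one of the atoms $\phi_0$ found above lies in none of them.

Let $t$ be the minimum of $|\ip{\phi}{\psi}|$ over pairs with one atom in the cluster
of $\phi_0$ and the other in the cluster of $\psi_0$. We have shown that
$w<t\le r$. Call a pair attaining the minimum, in either order, {\em minimal}.

\emph{Step 3: The trap.}
For a minimal pair $(\phi,\psi)$, let $u(\phi,\psi)$ be the unit vector in the
direction of $\psi-\ip{\psi}{\phi}\phi$. Suppose that the current remainder is
parallel to $u=u(\phi,\psi)$. Let $\psi'$ be the selected atom, with its sign chosen so
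that $\ip{u}{\psi'}>0$.

The angle between $u$ and $\psi$ is $\arcsin t$, and the angle between $u$ and $\psi'$
is no larger. Hence $\|\psi-\psi'\|\le2t\le2r$, and $\psi'$ lies in the cluster of
$\psi$. As $u\perp\phi$,
\[
t\le|\ip{\phi}{\psi'}|\le\|\psi'-\ip{\psi'}{u}u\|\le t.
\]
Equality holds throughout. It follows that $(\psi',\phi)$ is minimal, that the step
multiplies the norm by exactly $t$, and that $u,\phi,\psi'$ are coplanar. The new
remainder lies in their plane and is orthogonal to $\psi'$, so it is parallel to
$u(\psi',\phi)$. Starting from $y=u(\phi,\psi)$, induction gives $\|z_k\|=t^k$ for all
$k$. This proves Theorem~\ref{thm:worst}.

\section{Lower Bound for Typical Signals}
Let $\kappa=(n+1)/(n-1)$. We show that if $60n^2\e\kappa^k\le1$, then with
probability at least $1-Ck/K$,
\begin{equation}\label{eq:quant}
\|z_j\|\ge\la^{\,j+2n^2\e\kappa^j}\|y\|\qquad\text{for all }j\le k.
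\end{equation}
This implies Theorem~\ref{thm:typical}. Indeed, $\ln\kappa<2/(n-1)$, so
$\e\kappa^k\to0$ in the stated range. Moreover $k/K\to0$, since
$1/\e\le\ln(1/\la)\le K$.

The proof measures how far the direction of the remainder is from uniform. One
step can raise the density bound only to about the power $\kappa$.

Choose the sign of $\phi_j$ so that $\ip{z_{j-1}}{\phi_j}\ge0$. Write
$u_j=z_j/\|z_j\|$ and $r_j=\|z_j\|/\|z_{j-1}\|$. The covering property and the
relation $u_j\perp\phi_j$ give
\begin{equation}\label{eq:step}
\|u_j-\phi_{j+1}\|\le2\la,\qquad |\ip{\phi_j}{\phi_{j+1}}|\le r_{j+1}\le\la.
\end{equation}
Define $\Lambda_1=K$ and $\Lambda_{j+1}=K^5\Lambda_j^\kappa$. Then
\begin{equation}\label{eq:Lambda}
\Lambda_j\le K^{3n\kappa^{j-1}},\qquad \prod_{i\le j}\Lambda_i\le K^{2n^2\kappa^j}.
\end{equation}
In particular, $\Lambda_j\le\la^{-1/(20n)}$ for $j\le k$. We construct decreasing
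events $G_j$, with $\P(G_j)\ge1-Cj/K$, such that
\begin{enumerate}
\item[(a)] $r_j\ge\la/\Lambda_j$ on $G_j$;
\item[(b)] $\P(G_j,\ \phi_j\in V)\le\Lambda_j\la^{n-1}$ for every cell $V$;
\item[(c)] $\P(G_j,\ \phi_j=\phi,\ u_j\in U)\le\Lambda_j\la^{n-1}\sigma_\phi(U)$ for
every atom $\phi$ and every Borel set $U$.
\end{enumerate}
Property (a) and \eqref{eq:Lambda} then give \eqref{eq:quant}.

Take $G_1=\{r_1\ge\la/K\}$. Its complement has probability at most
$CM(\la/K)^{n-1}\le C/K$. Since $u_0$ is uniform and lies within $2\la$ of $\phi_1$,
properties (b) and (c) hold even with a constant in place of $\Lambda_1$.

Now suppose that $G_j$ has been constructed, where $j<k$. Write $\Lambda=\Lambda_j$ and
$\Lambda^*=K^3\Lambda^\kappa$, so that $\Lambda_{j+1}=K^2\Lambda^*$. We remove three
events from $G_j$, each of probability $O(1/K)$.

\emph{Step 1: Crowded cells.}
At most $2\la^{1-n}/(K\Lambda)$ cells contain more than $K^2\Lambda$ atoms. Remove the
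event that $\phi_j$ lies in one of them. By (b), this costs at most $2/K$.

Let $\mu$ put mass $\Lambda\la^{n-1}$ on each atom in the other cells. Then
$\mu(S)\le2K\Lambda$, and $\mu$ is $\Theta$-spread with $\Theta=K^2\Lambda^2$. By (c), the
law of $(\phi_j,u_j)$ on the remaining event is bounded by
$d\mu(\phi)\,d\sigma_\phi(u)$.

\emph{Step 2: Popular and exceptional cells.}
Let $V$ be a cell and $x\in V$. If $\phi_{j+1}\in V$, then $\|u_j-x\|\le3\la$, and so
$|\ip{\phi_j}{x}|\le3\la$. On the remaining event, this has probability at most
\begin{equation}\label{eq:cell}
C\la^{n-2}\mu\{\phi:|\ip{\phi}{x}|\le3\la\}\le C\la^{n-1}F_\la(x)
\le C\int_VF_\la\,d\sigma.
\end{equation}
Call $V$ {\em popular} if $F_\la>\Lambda^*$ somewhere in $V$. By \eqref{eq:cell},
stability, and Lemma~\ref{lem:coarse}, the popular cells receive total probability at
most
\[
\frac{C}{(\Lambda^*)^{n-1}}\int F_\la^n\,d\sigma
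\le\frac{C(K\Lambda)^{n+1}}{K^{3(n-1)}\Lambda^{n+1}}\le\frac CK.
\]
The exceptional cells of Lemma~\ref{lem:fine} receive at most
$C\Theta^3\la^{1/5}\le C/K$, because $K\Theta^3\le\Lambda_{j+1}^6\le\la^{-1/10}$.
Remove the event that $\phi_{j+1}$ lies in a cell of either kind. By
Lemma~\ref{lem:fine} and \eqref{eq:band}, each remaining value $\psi$ of $\phi_{j+1}$
satisfies
\begin{equation}\label{eq:good}
\mu\{\phi:|\ip{\phi}{\psi}|\le w\}\le C\Lambda^*w\qquad(w_0\le w\le\la).
\end{equation}

\emph{Step 3: Very small inner products.}
Put $w=\la/\Lambda_{j+1}$, which is at least $w_0$. Remove the event
$|\ip{\phi_j}{\phi_{j+1}}|\le w$. By \eqref{eq:step} and \eqref{eq:good}, this costs at
most
\[
CM\la^{n-2}\Lambda^*w\le C/K.
\]

Let $G_{j+1}$ be what is left. Property (a) follows from \eqref{eq:step}, and (b)
follows from \eqref{eq:cell}. To prove (c), fix atoms $\phi,\psi$ with
$t=|\ip{\phi}{\psi}|>0$. The orthogonal projection $\Pi$ from $\phi^\perp$ onto
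$\psi^\perp$ multiplies $(n-1)$-dimensional volume by $t$. Let
\[
U'=\{u\in S\cap\phi^\perp:\ \|\Pi u\|\le\la,\ \Pi u/\|\Pi u\|\in U\}.
\]
The cone of radius one over $U'$ is mapped into the cone of radius $\la$ over
$U\cap\psi^\perp$. Hence $t\,\sigma_\phi(U')\le\la^{n-1}\sigma_\psi(U)$. Integrating over
$\phi$ and applying \eqref{eq:good} on dyadic ranges of $t$, we obtain
\begin{align*}
\P(G_{j+1},\ \phi_{j+1}=\psi,\ u_{j+1}\in U)
&\le\la^{n-1}\sigma_\psi(U)\int_{w<|\ip{\phi}{\psi}|\le\la}
\frac{d\mu(\phi)}{|\ip{\phi}{\psi}|}\\
&\le C\Lambda^*\ln(1/\la)\,\la^{n-1}\sigma_\psi(U)
\end{align*}
for every remaining $\psi$. Since $C\ln(1/\la)\le K^2$, this is (c), and the induction
is complete.

\section{A Covering on Which Most Signals Terminate}
The construction rests on a feedback effect. Suppose that the direction of the
remainder is known to lie in a small box around a coordinate axis. Few atoms are
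needed to cover the box, so we can afford a grid that is much finer in all but one
direction. The next remainder is then concentrated around that direction. Its
component along the old axis is small at no cost, because orthogonality expresses it
as a sum of products of small numbers. The logarithms of the side lengths grow
geometrically, until the axis itself serves as an atom and one coordinate is removed
exactly.

\begin{lemma}[Removing one dimension]\label{lem:drop}
There is a constant $B\ge3$, depending only on $n$, with the following property. Let
$3\le d\le n$ and $\theta=(d+3)/(d+1)$. Let $\delta=\eta^\ell$, where $0<\eta\le1/B$,
$\ell\ge B$, and $\sqrt\eta\,\ln\ell\le1$. Then there are a random dictionary $\Gc$ in
$\Real^d$ and a random hyperplane $H$ through the origin such that:
\begin{enumerate}
\item[(i)] $|\Gc|\le\delta^{-(d-1)}\eta^{-B}$.
\item[(ii)] Every atom of $\Gc$ has distance at least $\delta\eta^B$ from $H$.
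\item[(iii)] For each fixed $y\ne0$, with probability $1-O(\sqrt\eta)$, matching pursuit
on $\Gc$ reaches $H$ within $\ln\ell/\ln\theta+B$ steps. Each of these steps multiplies
the norm by at most $\delta$, and none of them changes if atoms lying in $H$ are added.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: Exponents.}
Let $m=\lceil\ln\ell/\ln\theta\rceil$ and $J=m+d$. We need nondecreasing sequences with
$P_{-1}=P_0=Q_0=0$ such that, for $0\le j<J$,
\begin{gather}
P_{j+1}\ge P_j+20,\qquad Q_j+Q_{j+1}\ge P_j+20,\label{eq:sep}\\
P_{j+1}+(d-3)Q_{j+1}\le P_j+P_{j-1}+(d-3)Q_j+O(1),\label{eq:budget}\\
\ell+20\le P_{J-1}\le P_J\le Q_J\le\ell+O(1).\label{eq:end}
\end{gather}
Put $\bar P_j=\ell\min(1,\theta^{j-m})$. Put $\bar Q_j=\bar P_j/(1+\theta)$ for $j\le m$,
and $\bar Q_{j+1}=\min(\ell,\bar Q_j+\ell/d)$ for $j\ge m$. Then $\bar Q_J=\ell$. Also
$\bar Q_j+\bar Q_{j+1}\ge\bar P_j$, with equality for $j<m$; for $j\ge m$ this follows
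from $2\bar Q_m=\ell-\ell/(d+2)$. For $j<m$,
\[
\bar P_{j+1}-\bar P_j-\bar P_{j-1}+(d-3)(\bar Q_{j+1}-\bar Q_j)
=\bar P_j\Bigl(\frac2{d+1}+\frac2{d+3}-\frac5{d+2}\Bigr)\le0.
\]
For $j\ge m$, the left side is at most $(d-3)\ell/d-\ell/\theta\le0$.

Let $N_j$ be the number of indices $0\le i<j$ with $\bar P_{i+1}-\bar P_i<20$. Since
$1/\theta<\bar P_0\le1$, we have $N_1=1$ and $N_J=O(1)$. The choices
\[
P_j=\bar P_j+20N_j,\qquad Q_j=\bar Q_j+20N_J+20\qquad(1\le j\le J)
\]
now satisfy \eqref{eq:sep}--\eqref{eq:end}.

\emph{Step 2: The dictionary.}
Use coordinates in a uniformly random orthonormal basis $e_1,\dots,e_d$. At stage $0$
let $(\alpha,\beta,\gamma)=(1,2,3)$, and replace $(\alpha,\beta,\gamma)$ by
$(\beta,\gamma,\alpha)$ from each stage to the next. With the indices of stage $j$, let
$\Omega_j$ be the set of vectors $x$ with $x_\alpha=1$ and
\[
\eta^{P_j+3}\le|x_\beta|\le\eta^{P_j-3},\qquad
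\eta^{P_{j-1}+4}\le|x_\gamma|\le\eta^{P_{j-1}-4},\qquad
|x_i|\le\eta^{Q_j-3}\quad(i>3).
\]
Define $\Omega_j^+$ in the same way, with the upper bounds doubled and the lower bounds
halved. The scale-invariant function $\rho(x)=\min_{i\le3}|x_i|/\|x\|$ satisfies
\begin{equation}\label{eq:rho}
\eta^{P_j+9}\le\rho(x)\le\eta^{P_j-4}\qquad(x\in\Omega_j^+).
\end{equation}
By \eqref{eq:sep}, no line through the origin meets two of the sets $\Omega_j^+$.

Let $h=\eta^{Q_J+20}$. For $0\le j<J$, place a rectangular grid in $\{x_\alpha=1\}$ with
spacings
\[
h_\beta=h,\qquad h_\gamma=h\eta^{P_{j+1}},\qquad h_i=h\eta^{Q_{j+1}}\quad(i>3).
\]
Shift each grid by an independent vector, uniform in its fundamental box. The atoms of
stage $j$ are the grid points in $\Omega_j^+$, normalized to unit length. Stage $J$ has
the single atom $e_\alpha$, and $H$ is its orthogonal complement. Let $\Gc$ consist of
the atoms of all stages.

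Each upper bound defining $\Omega_j^+$ exceeds the corresponding spacing. By
\eqref{eq:budget} and \eqref{eq:end}, each stage therefore has at most
$h^{-(d-1)}\eta^{-O(1)}=\delta^{-(d-1)}\eta^{-O(1)}$ atoms. Since
$J=O(\ln\ell)=O(\eta^{-1/2})$, this proves (i). Property (ii) follows from
\eqref{eq:rho} and \eqref{eq:end}.

\emph{Step 3: From one box to the next.}
With probability $1-O(\sqrt\eta)$, all coordinates of $y$ have magnitude at least
$\sqrt\eta\,\|y\|$. Then $y/y_1$ lies in $\Omega_0$ and has norm at most $\eta^{-1/2}$.

Suppose that $j<J$ and that $z_j$ is parallel to some $x\in\Omega_j$ with
$\|x\|\le1/\eta$. A grid point of stage $j$ lies within $O(h)$ of $x$, so the selected
atom makes an angle $O(h)$ with the line through $x$. Rescale that atom to a vector $a$
with $a_\alpha=1$. Then
\[
\|a-x\|=O(h\eta^{-2})=O(\eta^{Q_J+18}).
\]
Thus $a$ and all $a\pm h_ie_i$, $i\ne\alpha$, lie in $\Omega_j^+$. By \eqref{eq:rho}, the
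selected atom belongs to stage $j$. This remains true if atoms in $H$ are added, since
$\rho=0$ on $H$.

Write $x=t(a+v)$ with $v\perp a$. The neighboring grid points $a\pm h_ie_i$ are no better
than $a$, so $\|v\mp h_ie_i\|\ge\|v\|$. This means that
\begin{equation}\label{eq:upper}
|v_i|\le h_i/2\qquad(i\ne\alpha).
\end{equation}
We claim that for fixed $x$, except with probability $O(\eta)$ over the shift of stage
$j$,
\begin{equation}\label{eq:lower}
|v_\beta|\ge\eta^3h_\beta,\qquad |v_\gamma|\ge\eta^3h_\gamma.
\end{equation}
Let a hat denote deletion of coordinate $\alpha$. Orthogonality gives
$v_\alpha=-\ip{\hat a}{\hat v}$, and hence
\[
\hat a+\hat v=(1-\ip{\hat a}{\hat v})\,\hat x.
\]
On the box \eqref{eq:upper}, this determines $\hat a$ as a smooth function of $\hat v$,
with Jacobian of absolute value
\[
|1+\ip{\hat x}{\hat a}|\,\big/\,|1+\ip{\hat x}{\hat v}|=O(\eta^{-2}).
\]
The part of the box that violates \eqref{eq:lower} has volume $O(\eta^3)\prod h_i$. Its
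image has volume $O(\eta)\prod h_i$, and so it contains $O(\eta)$ grid points on
average. This proves the claim. Ties between grid points have probability zero.

The next remainder is parallel to $x'=v/v_\beta$. By \eqref{eq:upper} and
\eqref{eq:lower},
\[
\eta^{P_{j+1}+3}\le|x'_\gamma|\le\eta^{P_{j+1}-3},\qquad
|x'_i|\le\eta^{Q_{j+1}-3}\quad(i>3).
\]
For the remaining coordinate, orthogonality gives
\[
x'_\alpha=-a_\beta-\sum_{i\ne\alpha,\beta}a_ix'_i
=-a_\beta+O\bigl(\eta^{P_{j-1}+P_{j+1}-7}+\eta^{Q_j+Q_{j+1}-6}\bigr).
\]
By \eqref{eq:sep}, the error term is $O(\eta^{P_j+13})$, so
$x'_\alpha=-(1+O(\eta))x_\beta$. Consequently $x'\in\Omega_{j+1}$. Also
$\|x'\|\le2+2|x_\beta|\le1/\eta$, since $|x_\beta|\le\eta^{-1/2}$ at stage $0$ and
$|x_\beta|\le1$ afterwards.

To combine these estimates, consider the run that uses only the atoms of stage $j$ at
stage $j$. Its remainder $z_j$ is independent of the shift of that stage. With
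probability $1-O(\sqrt\eta+J\eta)=1-O(\sqrt\eta)$, it passes through
$\Omega_0,\dots,\Omega_J$ and, as shown above, agrees with matching pursuit.

\emph{Step 4: The last atom.}
If $x\in\Omega_J$, then $\|x-e_\alpha\|=O(\eta^{P_{J-1}-4})$, which is less than $\delta$.
Any atom at least as good as $e_\alpha$ makes an angle $O(\eta^{P_{J-1}-4})$ with that
axis. By \eqref{eq:sep} and \eqref{eq:rho}, this excludes stages $0,\dots,J-2$. The atoms
of stage $J-1$ are close to a different axis, and those in $H$ are orthogonal to
$e_\alpha$. Hence $e_\alpha$ is selected and $z_{J+1}\in H$. The earlier steps multiply
the norm by $O(h)$, which is also less than $\delta$. This proves (iii).
\end{IEEEproof}

We now prove Theorem~\ref{thm:stop} by applying the lemma once for each dimension. Only
the first application takes long, since a proper subspace is much cheaper to cover.

In $\Real^n$, use the parameters
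\[
\eta_n=K^{-1/(B+n)},\qquad \delta_n=\la\eta_n,\qquad \ell_n=1+(B+n)/\e.
\]
Since $1/\e\le K$, we have $\sqrt{\eta_n}\,\ln\ell_n\to0$, and the lemma applies. It gives
a hyperplane $H_{n-1}$ and at most $\eta_nK\la^{1-n}=o(K\la^{1-n})$ atoms.

For $2\le d<n$, put $\delta_d=\la^{1+(n-d)/(2n^2)}$. For $d=n-1,\dots,3$, apply the lemma
inside $H_d$ with fresh randomness, taking $\ell_d=8n^2B$ and
$\eta_d=\delta_d^{1/\ell_d}$. This gives a subspace $H_{d-1}$. In the plane $H_2$, take
atoms on $2\lceil1/\delta_2\rceil$ equally spaced lines. They multiply the norm by at most
$\delta_2$ in one step and, being invariant under rotation by a right angle, leave zero
after two. As $\eta_d^B\ge\la^{1/(4n^2)}$ for $3\le d<n$, each of these
lower-dimensional dictionaries has $o(\la^{1-n})$ atoms.

The dictionaries do not interfere with one another. While the remainder lies in $H_d$,
atoms from smaller subspaces are not selected, by (iii). Atoms from larger subspaces have
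distance greater than $\delta_d$ from $H_d$, by (ii) and the inequalities
$\delta_{i-1}<\delta_i\eta_i^B$, so they are not selected either. Hence, for each fixed
$y\ne0$, with probability $1-o(1)$, matching pursuit on the union reaches zero within
\begin{equation}\label{eq:time}
\frac{\ln(1/\e)}{\ln\frac{n+3}{n+1}}+O(1)
\end{equation}
steps, each of which multiplies the norm by at most $\la\eta_n$.

Finally, add an independently and uniformly rotated $\la$-net of $S$ with $O(\la^{1-n})$
points. The result is a $(\la,K)$-covering. A point of the net can affect the run only if
it makes an angle $O(\la\eta_n)$ with the line through one of the remainders. This has
probability $O(\eta_n^{n-1}\ln\ell_n)=o(1)$.

All estimates are uniform in $y$. By Fubini's theorem, some realization of the dictionary
succeeds on a set of signals of probability $1-o(1)$. Since
$\ln\frac{n+3}{n+1}>\frac2{n+2}$ and $\e\to0$, the number of steps in \eqref{eq:time} is
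eventually at most $\frac{n+2}2\ln(1/\e)$. This completes the proof of
Theorem~\ref{thm:stop}.

\begin{thebibliography}{99}

\bibitem{JK} H.~Jeong and Y.-H.~Kim, ``Sparse linear representation,''
arXiv:0905.1990, 2009.

\bibitem{MZ} S.~Mallat and Z.~Zhang, ``Matching pursuits with time-frequency
dictionaries,'' {\em IEEE Trans. Signal Process.}, vol.~41, 1993.

\bibitem{Wyner} A.~D.~Wyner, ``Random packings and coverings of the unit
$n$-sphere,'' {\em Bell Syst. Tech. J.}, vol.~46, 1967.

\bibitem{FRGR} A.~K.~Fletcher, S.~Rangan, V.~K.~Goyal, and K.~Ramchandran,
``Denoising by sparse approximation: Error bounds based on rate--distortion
theory,'' {\em EURASIP J. Appl. Signal Process.}, 2006.

\bibitem{AT} M.~Ak\c{c}akaya and V.~Tarokh, ``Performance bounds on sparse
representations using redundant frames,'' arXiv:cs/0703045, 2007.

\bibitem{MM} R.~Mulayoff and T.~Michaeli, ``On the minimal overcompleteness
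allowing universal sparse representation,'' arXiv:1804.04897, 2018.

\bibitem{Tem} V.~N.~Temlyakov, ``Dictionary descent in optimization,''
arXiv:1511.01304, 2015.

\bibitem{BK} P.~A.~Borodin and E.~Kopeck\'a, ``Alternating projections, remotest
projections, and greedy approximation,'' arXiv:1911.06176, 2019.

\bibitem{DMA} G.~Davis, S.~Mallat, and M.~Avellaneda, ``Adaptive greedy
approximations,'' {\em Constr. Approx.}, vol.~13, 1997.

\bibitem{GVT} V.~K.~Goyal, M.~Vetterli, and N.~T.~Thao, ``Quantized overcomplete
expansions in $\Real^N$: Analysis, synthesis, and algorithms,'' {\em IEEE Trans.
Inf. Theory}, vol.~44, 1998.

\bibitem{SS} A.~Shoa and S.~Shirani, ``Optimization of matching pursuit encoder
based on analytical approximation of matching pursuit distortion,'' in {\em Proc.
IEEE ICME}, 2006.

\bibitem{VST} R.~Venkataramanan, T.~Sarkar, and S.~Tatikonda, ``Lossy compression
via sparse linear regression: Computationally efficient encoding and decoding,''
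arXiv:1212.1707, 2012.

\bibitem{KS} J.~M.~Klusowski and J.~W.~Siegel, ``Sharp convergence rates for
matching pursuit,'' arXiv:2307.07679, 2023.

\bibitem{Roth} K.~F.~Roth, ``On a problem of Heilbronn, II,'' {\em Proc. London
Math. Soc.}, vol.~25, 1972.

\bibitem{GSW} L.~Guth, N.~Solomon, and H.~Wang, ``Incidence estimates for well
spaced tubes,'' {\em Geom. Funct. Anal.}, vol.~29, 2019.

\bibitem{CPZ} A.~Cohen, C.~Pohoata, and D.~Zakharov, ``A new upper bound for the
Heilbronn triangle problem,'' arXiv:2305.18253, 2023.

\bibitem{Bus} H.~Busemann, ``Volume in terms of concurrent cross-sections,''
{\em Pacific J. Math.}, vol.~3, 1953.

\bibitem{Petty} C.~M.~Petty, ``Centroid surfaces,'' {\em Pacific J. Math.},
vol.~11, 1961.

\bibitem{Christ} M.~Christ, ``Quasiextremals for a Radon-like transform,''
arXiv:1106.0722, 2011.

\end{thebibliography}

\end{document}
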